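# An Asymptotically Sharp Condition for Exact Support Recovery of Block Joint Sparse Matrices with Bounded Block Correlation via the BMMV Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

The block multiple measurement vectors (BMMV) algorithm is known to find the support of a block $K$-joint sparse matrix $X$ from $Y=\Psi X+V$, $\|V\|_F\le\varepsilon$, if $\delta_{K+1}<1/\sqrt{K+1}$ and the nonzero blocks are large compared with $\varepsilon$. We take into account a bound $\lambda\in[1,K]$ on the correlation of the normalized blocks of $X$, where $\lambda=K$ is no restriction. First, we prove an explicit sufficient condition that improves the known one for all $K$ and $\lambda$. Second, let $\delta_{K+1}\le\theta/\sqrt\lambda$ with $\theta\in(0,1)$ fixed, and let the number of measurement vectors be unrestricted. As $\lambda\to\infty$, we determine the worst-case tolerable noise level up to $o(1)$, uniformly in $K\ge\lambda$ and in the block length. For example, without noise, $\delta_{K+1}\le1/\sqrt{2\lambda}$ guarantees recovery up to sparsity $(2+o(1))\lambda^2$ and no further, whereas the known condition stops below $2\lambda$.

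**Keywords:** Support Recovery, Compressed Sensing, Block Multiple Measurement Vectors Algorithm, Block Restricted Isometry Property, Block Correlation

## 1. Introduction

Compressed sensing [1] [2] asks when a sparse vector $x\in\mathbb R^N$ can be found from a small number of linear measurements $y=\Psi x+v$, where $\Psi\in\mathbb R^{M\times N}$ and $v$ is noise. Orthogonal matching pursuit (OMP) is the basic greedy method for this problem. Observing $H$ vectors through the same matrix gives the multiple measurement vector model

$$Y=\Psi X+V,\qquad X\in\mathbb R^{N\times H},\quad \|V\|_F\le\varepsilon. \tag{1}$$

Let $N=Pd$. Split the rows of $X$ into consecutive blocks $X[1],\dots,X[P]$ of length $d$, and split the columns of $\Psi$ into corresponding blocks $\Psi[i]$. The support of $X$ is $\Omega=\{i:X[i]\ne0\}$, and $X$ is block $K$-joint sparse if $|\Omega|\le K$. We write $a_{\min}=\min_{i\in\Omega}\|X[i]\|_F$.

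The block restricted isometry constant $\delta_K$ [3] is the least $\delta$ such that $(1-\delta)\|x\|_2^2\le\|\Psi x\|_2^2\le(1+\delta)\|x\|_2^2$ for all $x$ with at most $K$ nonzero blocks. We use it to study the following algorithm.

> **Algorithm 1** Block multiple measurement vectors (BMMV) [4] [5]
>
> **Input:** $\Psi$, $Y$, $\varepsilon$. Set $R=Y$ and $\Gamma=\emptyset$.
>
> **While** $\|R\|_F>\varepsilon$:
> 1. choose an index $i$ with the largest score $\|\Psi[i]^TR\|_F$;
> 2. add $i$ to $\Gamma$;
> 3. compute $\hat X=\arg\min_Z\|Y-\Psi[\Gamma]Z\|_F$;
> 4. set $R=Y-\Psi[\Gamma]\hat X$.
>
> **Output:** $\Gamma$ and $\hat X$.

We say that BMMV *succeeds* if, however ties are broken, it stops after $|\Omega|$ iterations with $\Gamma=\Omega$.

Without noise, Fu *et al.* [4] proved success under $\delta_{K+1}<1/(\sqrt K+1)$, and Shi, Wang and Luo [5] under $\delta_{K+1}<1/\sqrt{K+1}$. Extending results for OMP [7] and block OMP [8], Pan and Zhang ([6], Theorem 7) proved success in (1) under

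$$\delta_{K+1}<\frac1{\sqrt{K+1}},\qquad a_{\min}>\frac{2\varepsilon}{1-\sqrt{K+1}\,\delta_{K+1}}. \tag{2}$$

The best published refinement known to us is due to Li and Wen [9], following Liu, Fang and Liu [10]. It replaces the second inequality by

$$a_{\min}>\frac{\varepsilon}{\sqrt{1-\delta_{K+1}}}+\frac{\varepsilon\sqrt{1+\delta_{K+1}}}{1-\sqrt{K+1}\,\delta_{K+1}}. \tag{3}$$

It is stated for $H=1$, but it covers every $H$ when applied to $\Psi\otimes I_H$ with block length $dH$.

The constant $1/\sqrt{K+1}$ is optimal over all block $K$-joint sparse matrices [5] [8], but it does not reflect any benefit from having several measurement vectors. To measure that benefit, let $U$ be the matrix with blocks $U[i]=X[i]/\|X[i]\|_F$, $i\in\Omega$. Define the *block correlation* by

$$\lambda(X)=\sigma_1(U)^2+\dots+\sigma_d(U)^2,$$

where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values. This quantity does not depend on the sizes of the blocks. We have $1\le\lambda(X)\le|\Omega|$, with equality on the right exactly when $\operatorname{rank}X\le d$. If the nonzero singular values of $U$ are equal and there are $r\ge d$ of them, then $\lambda(X)=|\Omega|d/r$.

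We study how recovery depends jointly on $K$ and on a bound $\lambda(X)\le\lambda$, and prove two results.

- Theorem 7 is an explicit sufficient condition for all $K,\lambda,d,H$. It always improves the bounds on $a_{\min}$ in (2) and (3). It also allows larger values of $\delta_{K+1}$ whenever $\sqrt\lambda<\sqrt{K+1}-1$.
- Theorem 11, the main result, concerns $\delta_{K+1}\le\theta/\sqrt\lambda$ with $\theta\in(0,1)$ fixed, $\lambda\to\infty$ and $H$ unrestricted. It gives the best possible bound on $\varepsilon/a_{\min}$, up to $o(1)$, for all $K\ge\lambda$. The formula has one term for each scale $K\asymp\lambda^l$.

Several earlier works exploit the structure of $X$. Gribonval *et al.* [11] separated the amplitudes of the rows from their directions and analyzed simultaneous OMP on average, with Gaussian coefficients. Our guarantees are deterministic. Davies and Eldar [12] showed that high rank alone does not help simultaneous OMP in the worst case. Kim *et al.* [13] obtained rank-dependent isometry conditions for a different, subspace-based algorithm. Determe *et al.* [14] gave a signal-dependent lower bound on the score of the correct atoms.

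## 2. Preliminaries

### 2.1. Notation

We write $x_+=\max\{x,0\}$ and $\langle Z,Z'\rangle=\operatorname{tr}(Z^TZ')$. The spectral norm is $\|Z\|_2$. The submatrices $X[S]$ and $\Psi[S]$ consist of the blocks indexed by $S$, and $\mathcal P^\perp[\Gamma]$ projects onto the orthogonal complement of the range of $\Psi[\Gamma]$. Let

$$\|Z\|_{(r)}=\max\{\|Z\Pi\|_F:\ \Pi\text{ is an orthogonal projector of rank at most }r\}.$$

By Ky Fan's maximum principle, $\|Z\|_{(r)}^2=\sum_{n\le r}\sigma_n(Z)^2$. Thus $\lambda(X)=\|U\|_{(d)}^2$.

Throughout, $X\ne0$ is block $K$-joint sparse, $P\ge K+1$, $1\le\lambda\le K$, $0<\delta<1$ and $\theta=\sqrt\lambda\,\delta$. Put

$$A_0=0,\qquad A_l=1+\theta+\dots+\theta^{l-1},\qquad \beta_l=1-\theta A_l,$$

$$\gamma=\sup_{L\ge0}\Big(\beta_L-\delta\sqrt{\beta_L^2+K\delta^{2L}}\Big). \tag{4}$$

For fixed $\theta\in(0,1)$ we also need convex functions $\kappa_l:[0,\infty)\to[0,\infty]$. For $f,g\ge0$ and $0\le w\le1$, let

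$$\rho(f,g,w)=\sqrt{wf+\big(\sqrt{(1-w)f}-\theta\sqrt g\big)_+^2}.$$

Set $\kappa_1(f)=f$ for $f\le1$ and $\kappa_1(f)=\infty$ for $f>1$. Recursively, let

$$\tilde\kappa_{l+1}(f)=\inf\{\kappa_l(g)/w:\ g\ge0,\ 0<w\le1,\ \rho(f,g,w)\le1\}, \tag{5}$$

and let $\kappa_{l+1}$ be the supremum of the affine minorants of $\tilde\kappa_{l+1}$. Its epigraph is the closed convex hull of the epigraph of $\tilde\kappa_{l+1}$ [15]. Finally, for $c\ge0$ let

$$\alpha_l(c)=\max\{a\ge0:\kappa_l(a^2)\le c\}.$$

### 2.2. Some Useful Lemmas

**Lemma 1** ([8], Lemmas 1 and 3). *Let $\delta_{K+1}\le\delta$, and let $\Gamma,T$ be disjoint with $|\Gamma\cup T|\le K+1$. Then $B=\mathcal P^\perp[\Gamma]\Psi[T]$ satisfies $\|B^TB-I\|_2\le\delta$.*

**Lemma 2** (Tomić–Weyl, see [16]). *Let $(g_n)$ and $(f_n)$ be nonincreasing, nonnegative, finitely supported sequences with $\sum_{n\le m}g_n\le\sum_{n\le m}f_n$ for every $m$. Then $\sum\phi(g_n)\le\sum\phi(f_n)$ for every convex nondecreasing $\phi$ with $\phi(0)=0$.*

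**Lemma 3.** *(i) If $T$ has at most $r$ rows, then $\|TZ\|_F\le\|T\|_2\|Z\|_{(r)}$. (ii) If $Z$ has blocks $c_iU[i]$, $i\in S\subseteq\Omega$, then $\|Z\|_{(d)}\le\sqrt{\lambda(X)}\max_i|c_i|$.*

**Proof.** For (i), write $TZ=TZ\Pi$, where $\Pi$ projects onto the row space of $TZ$. For (ii), use $\|Z\Pi\|_F^2=\sum_ic_i^2\|U[i]\Pi\|_F^2$. ∎

**Lemma 4.** *The function $\kappa_l$ is nondecreasing and vanishes exactly on $[0,A_{l-1}^2]$. It is finite on $[0,A_l^2)$ and infinite on $(A_l^2,\infty)$. The function $\alpha_l$ is continuous and nondecreasing, with $\alpha_l(0)=A_{l-1}$ and $\lim_{c\to\infty}\alpha_l(c)=A_l$.*

**Proof.** The triangle inequality in the plane gives

$$\rho(f,g,w)\le1\ \Longrightarrow\ \sqrt f\le1+\theta\sqrt g. \tag{6}$$

Conversely, if $\sqrt f<1+\theta\sqrt g$, then $\rho(f,g,w)\le1$ for small $w>0$.

The claims on $\kappa_l$ are clear for $l=1$. Assume them for $l$, and recall that $A_{l+1}=1+\theta A_l$. By the converse statement, $\kappa_{l+1}$ is finite on $[0,A_{l+1}^2)$ and zero on $[0,A_l^2)$. By lower semicontinuity it is also zero at $A_l^2$. Being convex and nonnegative, it is therefore nondecreasing.

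By (6), $\tilde\kappa_{l+1}$ is infinite beyond $A_{l+1}^2$, and hence so is $\kappa_{l+1}$. If $f_0>A_l^2$, then (6) also gives

$$\tilde\kappa_{l+1}(f)\ge\kappa_l\big((\sqrt{f_0}-1)^2/\theta^2\big)>0\qquad(f\ge f_0).$$

So a small positive multiple of $f-f_0$ is an affine minorant of $\tilde\kappa_{l+1}$. Hence $\kappa_{l+1}>0$ beyond $A_l^2$.

Finally, $\alpha_l^2$ is concave and nondecreasing, so it is continuous on $(0,\infty)$. Its value at $0$ and its limits at $0$ and $\infty$ follow from the properties of $\kappa_l$. ∎

## 3. Main Results

Let $\Gamma\subsetneq\Omega$, $S=\Omega\setminus\Gamma$, $k=|S|$ and $R=\mathcal P^\perp[\Gamma]Y$. For $j\notin\Omega$, call the pair $(\Gamma,j)$ *bad* if

$$t:=\|\Psi[j]^TR\|_F\ \ge\ \max_{i\in S}\|\Psi[i]^TR\|_F. \tag{7}$$

The next lemma shows that a bad pair forces $X$ to have a small block.

**Lemma 5.** *In (1), let $\delta_{K+1}\le\delta$, $\lambda(X)\le\lambda$ and $\gamma>0$. If $(\Gamma,j)$ is bad, then*

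$$a_{\min}\le\varepsilon\sqrt{\frac{1+\delta}{\gamma^2}+\frac1{k(1-\delta)}}.$$

**Proof.** *Step 1: reduction to scalar coefficients.* Choose $U[j]\in\mathbb R^{d\times H}$ with $\|U[j]\|_F=1$ and $\langle U[j],\Psi[j]^TR\rangle=t$. Let $B=\mathcal P^\perp[\Gamma]\Psi[S\cup\{j\}]$, $E=B^TB-I$ and $\Phi_i=B[i]U[i]$. Write the Gram matrix of the $\Phi_i$, with $j$ last, as $I+F$, where

$$F=\begin{pmatrix}G&m\\ m^T&F_{jj}\end{pmatrix}.$$

For a vector $c$, let $U_c$ have blocks $c_iU[i]$. Then $\|U_c\|_F=\|c\|_2$ and $c^TFc'=\langle U_c,EU_{c'}\rangle$. Lemma 1 gives $\|F\|_2\le\delta$.

Let $\sigma$ have entries $\pm1$ on $S$ and $0$ at $j$. By Lemma 3,

$$(F\sigma)_i=\langle U[i],(EU_\sigma)[i]\rangle\le\delta\|U_\sigma\|_{(d)}\le\theta\qquad(i\in S\cup\{j\}).$$

So $m$ and all columns of the symmetric matrix $G$ have $\ell_1$ norm at most $\theta$. Hence $\|G^nm\|_1\le\theta^{n+1}$.

*Step 2: the noiseless margin.* We claim that

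$$\|(I+G)\xi\|_\infty-|m^T\xi|\ge\gamma\|\xi\|_2/\sqrt k\qquad(\xi\in\mathbb R^S). \tag{8}$$

Let $\|\xi\|_2=1$, $z=(I+G)\xi$ and $q=\|G\xi\|_2\le\delta$. Then $\|z\|_\infty\ge(1-q)/\sqrt k$. Since $\xi=\sum_{n=0}^{L-1}(-G)^nz+(-G)^L\xi$,

$$|m^T\xi|\le(1-\beta_L)\|z\|_\infty+|m^TG^L\xi|.$$

The bound $\|F\|_2\le\delta$ gives $\|Gx\|_2^2+(m^Tx)^2\le\delta^2\|x\|_2^2$ for all $x$. Taking $x=G^L\xi$ and diagonalizing $G$,

$$(m^TG^L\xi)^2\le\xi^TG^{2L}(\delta^2I-G^2)\xi\le\delta^{2L}(\delta^2-q^2).$$

If $\beta_L>0$, these estimates and the Cauchy–Schwarz inequality give

$$\sqrt k\big(\|z\|_\infty-|m^T\xi|\big)\ge\beta_L(1-q)-\sqrt k\,\delta^L\sqrt{\delta^2-q^2}\ge\beta_L-\delta\sqrt{\beta_L^2+K\delta^{2L}}.$$

Every positive term of (4) has $\beta_L>0$, so (8) follows.

*Step 3: the noise.* Write $\mathcal P^\perp[\Gamma]V=\sum_{i\in S}v_i\Phi_i+V'$, with $V'$ orthogonal to all $\Phi_i$, $i\in S$. Then

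$$(1-\delta)\|v\|_2^2+\|V'\|_F^2\le\varepsilon^2. \tag{9}$$

With $\xi_i=\|X[i]\|_F+v_i$ we have $R=\sum_{i\in S}\xi_i\Phi_i+V'$. By (7),

$$\|(I+G)\xi\|_\infty=\max_{i\in S}|\langle\Phi_i,R\rangle|\le t=\langle\Phi_j,R\rangle\le|m^T\xi|+\sqrt{1+\delta}\,\|V'\|_F.$$

Now (8) yields

$$a_{\min}\le\frac{\|\xi\|_2+\|v\|_2}{\sqrt k}\le\frac{\sqrt{1+\delta}}{\gamma}\|V'\|_F+\frac{\|v\|_2}{\sqrt k}.$$

The Cauchy–Schwarz inequality and (9) finish the proof. ∎

**Remark 6.** The term $L=0$ in (8) corresponds to the margin in ([6], Lemma 5) and ([7], Lemma 1). Neumann series estimates for greedy selection go back to Tropp [17]. Absorbing part of the noise into the coefficients, as in Step 3, is taken from [9] [10].

**Theorem 7.** *In (1), let $\delta_{K+1}\le\delta$ and $\lambda(X)\le\lambda$. Suppose that for some integer $L\ge0$,*

$$\sum_{l=1}^L(\sqrt\lambda\,\delta)^l+\frac{\sqrt K\,\delta^{L+1}}{\sqrt{1-\delta^2}}<1. \tag{10}$$

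*Then $\gamma>0$, and BMMV succeeds provided that*

$$a_{\min}>\varepsilon\max\left\{\frac2{\sqrt{1-\delta}},\ \sqrt{\frac{1+\delta}{\gamma^2}+\frac1{1-\delta}}\right\}. \tag{11}$$

**Proof.** We first show the following.

(∗) If $a_{\min}>2\varepsilon/\sqrt{1-\delta}$ and there is no bad pair, then BMMV succeeds.

While $\Gamma\subsetneq\Omega$, Lemma 1 gives $\|R\|_F\ge\sqrt{1-\delta}\,a_{\min}-\varepsilon>\varepsilon$, so the algorithm continues. The largest score on $\Omega\setminus\Gamma$ strictly exceeds all scores outside $\Omega$, and the scores on $\Gamma$ are zero. So a new correct index is chosen. Once $\Gamma=\Omega$, we have $\|R\|_F=\|\mathcal P^\perp[\Omega]V\|_F\le\varepsilon$ and the algorithm stops. This proves (∗).

Condition (10) says that the $L$-th term of (4) is positive. By Lemma 5 and (11), there is no bad pair. ∎

**Remark 8.** For $L=0$, (10) is exactly $\delta<1/\sqrt{K+1}$, and (4) gives $\gamma\ge1-\sqrt{K+1}\,\delta$. In that range, put $x=\sqrt{1+\delta}/(1-\sqrt{K+1}\,\delta)$ and $y=1/\sqrt{1-\delta}$, so that $y<x$. The factor in (11) is at most $\max\{2y,\sqrt{x^2+y^2}\}<x+y$. Thus Theorem 7 improves (3), and hence (2), even for $\lambda=K$.

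For $L=1$ and $\delta=1/\sqrt{K+1}$, the left side of (10) equals $(\sqrt\lambda+1)/\sqrt{K+1}$. So the range of $\delta$ is enlarged when $\sqrt\lambda<\sqrt{K+1}-1$. For $K=400$ and $\lambda=100$, (10) allows $\delta=0.085$, while (2) needs $\delta<0.05$.

Condition (10) can lose a constant factor when $K$ is comparable to a power $\lambda^l$, $l\ge2$. The next two lemmas give the exact constants. Informally, $\kappa_l(f)\lambda^l$ is the number of blocks needed to have $\|X\|_{(d)}^2\ge f\lambda$ while all correct scores stay at most $1$.

**Lemma 9.** *Fix $\theta\in(0,1)$, $L\ge1$, $f_*\ge0$ and $c<\kappa_L(f_*)$. The following holds for all sufficiently large $\lambda$, all $K\ge\lambda$ and all $d,H$. Let $X$ consist of at most $K$ blocks, all nonzero, with $\lambda(X)\le\lambda$. Let $\|E\|_2\le\delta=\theta/\sqrt\lambda$ and $\|W\|_F\le1$, and suppose that*

$$\|(X+EX+W)[i]\|_F\le1\quad\text{for every }i. \tag{12}$$

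*If $\|X\|_{(d)}^2\ge f_*\lambda$, then $K>c\lambda^L$.*

**Proof.** Let $a_i=\|X[i]\|_F$ and $g_i=\|(EX)[i]\|_F^2/\theta^2$. Order an orthonormal basis of right singular vectors of $X$ by decreasing singular value. Split it into consecutive groups of $d$ vectors, the last possibly smaller. Let $\Pi_n$ project onto the span of the $n$-th group, and put

$$f_n=\|X\Pi_n\|_F^2/\lambda,\qquad w_{in}=\|U[i]\Pi_n\|_F^2.$$

Then $f_1\ge f_*$, and

$$f_n=\sum_i\frac{w_{in}}\lambda a_i^2,\qquad\sum_i\frac{w_{in}}\lambda\le1. \tag{13}$$

By Lemma 3(i), the sum of any $m$ of the $g_i$ is at most $\|X\|_{(md)}^2/\lambda=f_1+\dots+f_m$. So Lemma 2 applies to the decreasing rearrangement of $(g_i)$ and to $(f_n)$. In particular $g_i\le f_1\le\max a_i^2$, and (12) gives $\max a_i\le2+\theta\max a_i$. Hence all of $a_i^2,g_i,f_n$ lie in $[0,b]$, where $b=4/(1-\theta)^2$.

A *test function of order $l$* is a function $\phi=h_+$, where $h$ is a maximum of finitely many affine functions and $h+2\eta\le\kappa_l$ for some $\eta>0$. It is convex, nondecreasing, Lipschitz and zero at $0$. A finite maximum of test functions of order $l$ is again one. Since $\kappa_l$ is a supremum of affine functions, for every $y<\kappa_l(f)$ there is a test function with $\phi(f)>y$.

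We prove by induction on $l$ that each test function $\phi$ of order $l$ satisfies

$$\sum_n\phi(f_n)\le K/\lambda^l\qquad\text{for }\lambda\ge\lambda_0(\theta,l,\phi). \tag{14}$$

The lemma follows by taking $l=L$ and $\phi(f_*)>c$. Constants $C$ below depend only on $\theta,l,\phi$.

Let $\mathcal N=\{n:h(f_n)>0\}$ and $r=|\mathcal N|$. We may assume $r\ge1$. Put

$$\psi=(h+\eta)_+,\qquad\Pi=\sum_{n\in\mathcal N}\Pi_n,\qquad w_i=\|U[i]\Pi\|_F^2\le1.$$

Since $\psi$ is convex and $\psi(0)=0$, Jensen's inequality and (13) give

$$\sum_n\phi(f_n)+\eta r=\sum_{n\in\mathcal N}\psi(f_n)\le\frac1\lambda\sum_iw_i\psi(a_i^2). \tag{15}$$

*Case $l=1$.* Here $\psi(1)<1$. By (12), $\psi(a_i^2)\le\psi(1)+C(\|(EX)[i]\|_F+\|W[i]\|_F)$. The Cauchy–Schwarz inequality gives

$$\sum_i\psi(a_i^2)\le K\psi(1)+C\sqrt K\big(\delta\sqrt{Kb}+1\big).$$

For large $\lambda$ this is at most $K$, because $K\ge\lambda$. So (15) gives (14).

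*Case $l\ge2$.* Let $\zeta_i=\|(EX)[i]\Pi\|_F+\|W[i]\|_F$. By (12),

$$\|X[i]+(EX)[i](I-\Pi)\|_F\le1+\zeta_i.$$

Splitting this matrix along $\Pi$ and $I-\Pi$ gives

$$\rho(a_i^2,g_i,w_i)\le1+\zeta_i. \tag{16}$$

The errors satisfy

$$\sum_i\zeta_i^2\le2\delta^2\|X\Pi\|_F^2+2\le2\theta^2br+2\le Cr. \tag{17}$$

Consider the compact set $\mathcal C=\{(f,g,w)\in[0,b]^2\times[0,1]:h(f)+\eta\ge0\}$. On it, $0\le\psi(f)<\kappa_l(f)$. At each point of $\mathcal C$ with $\rho\le1$ we have

$$w\psi(f)<\kappa_{l-1}(g).$$

For $w>0$ this follows from (5). For $w=0$, Lemma 4 gives $\sqrt f>A_{l-1}$. Then (6) gives $\sqrt g>A_{l-2}$, so $\kappa_{l-1}(g)>0$.

Hence each such point has a neighborhood on which some test function of order $l-1$, evaluated at $g$, exceeds $w\psi(f)$. Take a finite subcover, and let $\chi$ be the maximum of the corresponding test functions ($\chi=0$ if there are no such points). By compactness there is $\zeta_0>0$ such that $w\psi(f)\le\chi(g)$ on $\mathcal C\cap\{\rho\le1+\zeta_0\}$. Both $\chi$ and $\zeta_0$ depend only on $\theta,l,\phi$. Since $\psi(f)=0$ when $h(f)+\eta<0$, (16) gives

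$$w_i\psi(a_i^2)\le\chi(g_i)+\psi(b)\,\zeta_i^2/\zeta_0^2\qquad\text{for every }i.$$

By Lemma 2 and the induction hypothesis, $\sum_i\chi(g_i)\le\sum_n\chi(f_n)\le K/\lambda^{l-1}$. Together with (15) and (17), this gives

$$\sum_n\phi(f_n)+\eta r\le K/\lambda^l+Cr/\lambda.$$

Thus (14) holds once also $\lambda\ge C/\eta$. ∎

**Lemma 10.** *Fix $\theta\in(0,1)$, $L\ge1$, $f_*\ge0$, a finite $c>\kappa_L(f_*)$, and $\varepsilon\ge0$ with $\theta\sqrt{f_*}+\varepsilon>1$. For all sufficiently large $\lambda$, all $K\ge c\lambda^L$ and all $d$, BMMV fails on some instance of (1) with*

$$\delta_{K+1}\le\theta/\sqrt\lambda,\qquad|\Omega|\le K,\qquad\lambda(X)\le\lambda,\qquad a_{\min}\ge1.$$

**Proof.** *Step 1: a labeled tree.* Let $\lambda'=(\sqrt\lambda-1)^2$. Consider finite rooted trees whose root $o$ is not a leaf, with labels $a_i\ge1$ and $w_i\in(0,1]$ on the vertices $i\ne o$. The *load* of a vertex $p$ is $g_p=\lambda^{-1}\sum w_ia_i^2$, summed over the children $i$ of $p$. Call the tree *admissible* if:

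- at every vertex that is not a leaf, the weights $w_i$ of the children have sum in $[\sqrt\lambda,\lambda']$;
- $\rho(a_i^2,g_i,w_i)\le1$ for all $i\ne o$.

Let $\mathcal A_l$ be the set of pairs $(f,u)\in[0,\infty)^2$ with the following property. For every $\eta>0$ and all large $\lambda$, some admissible tree has at most $(u+\eta)\lambda^l$ vertices and $g_o\ge f-\eta$. This set is closed. We show by induction that it contains the epigraph of $\kappa_l$.

For $l=1$, use a star with $\max\{\lceil\sqrt\lambda\rceil,\lfloor f\lambda'\rfloor\}$ leaves, each labeled $a_i=w_i=1$.

For the step from $l$ to $l+1$, it suffices by (5) and closedness to treat a finite convex combination $\sum_mt_m(f^m,u^m)$ in which

$$\rho(f^m,g^m,w^m)\le1,\qquad\kappa_l(g^m)\le w^mu^m$$

for some $g^m\ge0$ and $w^m\in(0,1]$. Here $m$ is an index, not a power. Fix $\eta>0$, start from a new root, and do the following for each $m$.

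- If $f^m\le1$, attach $\lfloor t_m\lambda'\rfloor$ leaves labeled $a_i=w_i=1$.
- If $f^m>1$, choose $f'\in[1,f^m)$ with $f'\ge f^m-\eta$. Then $\rho(f',g^m,w^m)<1$. By induction and continuity, some admissible tree has at most $w^m(u^m+\eta)\lambda^l$ vertices and a root load $g$ with $\rho(f',g,w^m)\le1$. Attach $\lfloor t_m\lambda'/w^m\rfloor$ copies of it, labeling their roots $a_i=\sqrt{f'}$, $w_i=w^m$.

The weights at the new root have sum between $\lambda'-O(1)$ and $\lambda'$, so the tree is admissible. Its root load is at least $\sum t_mf^m-\eta-o(1)$. It has at most $(\sum t_mu^m+\eta)\lambda^{l+1}+\lambda+1$ vertices. This completes the induction.

Consequently there is a fixed $\eta>0$ such that, for all large $\lambda$, some admissible tree has at most $c\lambda^L$ vertices and $\theta\sqrt{g_o}+\varepsilon\ge1+\eta$. Since $g_p\le\max a_i^2$, (6) shows that all $a_i$ and $\sqrt{g_p}$ are at most $\bar a=1/(1-\theta)$.

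*Step 2: the signal for $d=1$.* Index rows and columns by the vertices. Let

$$\Sigma=\operatorname{diag}\big(\sqrt{\lambda g_p}\big),\qquad D=\operatorname{diag}\big(a_i\sqrt{1-w_i}\big),\quad D_{oo}=0.$$

Let $J_{ip}=a_i\sqrt{w_i}/\Sigma_{pp}$ if $p$ is the parent of $i$, and $J_{ip}=0$ otherwise. The nonzero columns of $J$ are orthonormal. Row $o$ of $J$ is zero. Every other row has a single nonzero entry, which is at most $\bar a\lambda^{-1/4}$.

Set $X=J\Sigma+D$. Its row $o$ is zero, and its row $i\ne o$ has norm $a_i\ge1$. After the nonzero rows are normalized, the first summand has orthogonal columns of norm at most $\sqrt{\lambda'}$, and the second has spectral norm at most $1$. Hence $\lambda(X)\le(\sqrt{\lambda'}+1)^2=\lambda$.

*Step 3: the matrix and the noise.* Let $\delta=\theta/\sqrt\lambda$ and $Q=I-JJ^T$. As $\delta\Sigma_{ii}=\theta\sqrt{g_i}$, there is a diagonal matrix $\Theta$ with entries in $[0,1]$ such that

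$$\Theta_{oo}=1,\qquad\delta\Theta_{ii}\Sigma_{ii}=\min\{D_{ii},\theta\sqrt{g_i}\}\quad(i\ne o).$$

Put $E=-\delta(Q\Theta J^T+J\Theta Q)$. This symmetric matrix is block off-diagonal with respect to the orthogonal subspaces $\operatorname{range}Q$ and $\operatorname{range}J$. So $\|E\|_2\le\delta$.

Let $e_o$ be the coordinate vector of the root, and set

$$\Psi=(I+E)^{1/2},\qquad V=-\varepsilon\Psi e_oe_o^T.$$

All isometry constants of $\Psi$ are at most $\delta$. Since $J^Te_o=0$, we have $E_{oo}=0$ and $\|V\|_F=\varepsilon$. Using $QJ=0$ and $J^TJ\Sigma=\Sigma$,

$$\Psi^TY=\big[J\Sigma+D-\delta\Theta\Sigma-\varepsilon e_oe_o^T\big]+\big[\delta JJ^T\Theta\Sigma+ED-\varepsilon Ee_oe_o^T\big].$$

Each row of the second bracket has norm at most $\bar a^2\lambda^{-1/4}+\delta(\bar a+\varepsilon)=o(1)$. In the first bracket, row $i\ne o$ has norm $\rho(a_i^2,g_i,w_i)\le1$, and row $o$ has norm $\theta\sqrt{g_o}+\varepsilon\ge1+\eta$. So for large $\lambda$, BMMV either stops at once or selects $o\notin\Omega$. In both cases it fails.

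*Step 4: general $d$.* Use $\Psi\otimes I_d$, $X\otimes I_d/\sqrt d$ and $V\otimes I_d/\sqrt d$. This preserves the block norms, the scores, $\|V\|_F$, $\lambda(X)$ and $\|\Psi^T\Psi-I\|_2$. To ensure $P\ge K+1$, take the direct sum of $\Psi$ with an identity matrix and add zero rows to $X$ and $V$. ∎

Given $d$, let $\nu(K,\lambda,\delta)$ be the supremum of the numbers $\nu'\ge0$ such that BMMV succeeds on every instance of (1) with

$$\delta_{K+1}\le\delta,\qquad|\Omega|\le K,\qquad\lambda(X)\le\lambda,\qquad\varepsilon\le\nu'a_{\min}.$$

Here $M,P,H$ are arbitrary, and $\nu=0$ if there is no such $\nu'$. In these terms, (2) says that $\nu\ge(1-\sqrt{K+1}\,\delta)_+/2$.

**Theorem 11.** *Fix $\theta\in(0,1)$, and let*

$$s(K,\lambda)=\theta\sum_{l\ge1}\big(\alpha_l(K/\lambda^l)-A_{l-1}\big).$$

*As $\lambda\to\infty$, uniformly in $K\ge\lambda$ and in $d$,*

$$\nu\big(K,\lambda,\theta/\sqrt\lambda\big)=\min\Big\{\tfrac12,\ \big(1-s(K,\lambda)\big)_+\Big\}+o(1). \tag{18}$$

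*Moreover, for each $\eta>0$ and all sufficiently large $\lambda$, if $s(K,\lambda)\ge1+\eta$, then BMMV fails on an instance of this class with $\varepsilon=0$.*

**Proof.** It suffices to show that every sequence of triples $(K,\lambda,d)$ with $\lambda\to\infty$ has a subsequence on which the assertions hold. So assume that $K/\lambda^l\to c_l\in[0,\infty]$ for every $l$. There are two cases.

(a) There is a first index $L$ with $c_L<\infty$. Then $c_l=0$ for $l>L$. Put $\alpha=\alpha_L(c_L)$.

(b) All $c_l$ are infinite. Put $\alpha=1/(1-\theta)$.

By Lemma 4, the $l$-th term of $s$ lies in $[0,\theta^l]$. Dominated convergence gives $s(K,\lambda)\to\theta\alpha$ in both cases.

*Upper bound.* Take $\Psi=I$ and two nonzero blocks of norms $2$ and $1$. Let the noise cancel half of the smaller block, with $\varepsilon=1/2$. BMMV stops after one iteration, so $\nu\le1/2$ for $\lambda\ge2$.

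Now fix $\varepsilon\ge0$ with $\theta\alpha+\varepsilon>1$. Choose $\alpha'\in(0,\alpha)$ with $\theta\alpha'+\varepsilon>1$. Then $\kappa_l(\alpha'^2)<c_l$ for some $l$:

- In case (a) with $c_L>0$, convexity gives $\kappa_L(\alpha'^2)\le(\alpha'/\alpha)^2c_L<c_L$.
- In case (a) with $c_L=0$, we have $L\ge2$ because $K\ge\lambda$. Then $\alpha=A_{L-1}$, so $\kappa_{L-1}(\alpha'^2)<\infty=c_{L-1}$.
- In case (b), take any $l$ with $A_l>\alpha'$.

Lemma 10 gives a failing instance with $a_{\min}\ge1$ and noise level $\varepsilon$. Hence $\limsup\nu\le(1-\theta\alpha)_+$. If $\theta\alpha>1$ we may take $\varepsilon=0$, which proves the last assertion of the theorem.

*Lower bound.* We may assume $\theta\alpha<1$. Fix $0<\nu_0<\min\{1/2,1-\theta\alpha\}$. Suppose that, along a subsequence, BMMV fails on instances with $\varepsilon\le\nu_0a_{\min}$. Since $\delta=\theta/\sqrt\lambda\to0$, statement (∗) shows that these instances eventually have a bad pair $(\Gamma,j)$.

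With $B=\mathcal P^\perp[\Gamma]\Psi[S]$, $E=B^TB-I$ and $W=B^TV$, we have

$$\Psi[S]^TR=X[S]+EX[S]+W,\qquad\|E\|_2\le\delta,\qquad\|W\|_F\le\sqrt{1+\delta}\,\varepsilon.$$

By (7) and Lemmas 1 and 3(i),

$$\frac{(1-\delta)\|X[S]\|_F-\sqrt{1+\delta}\,\varepsilon}{\sqrt k}\ \le\ t\ \le\ \delta\|X[S]\|_{(d)}+\sqrt{1+\delta}\,\varepsilon. \tag{19}$$

Dividing by $\|X[S]\|_F/\sqrt k\ge a_{\min}$ gives $1-\delta\le\delta\sqrt k+2\sqrt{1+\delta}\,\nu_0$. As $\nu_0<1/2$, this forces $k\to\infty$.

In case (a), the left inequality in (19) now gives $t\ge(1-o(1))a_{\min}$. Rescale $X,V,\varepsilon$ so that $t=1$. Then $\varepsilon\le\nu_0+o(1)$, so eventually $\|W\|_F\le1$. Also (12) holds for $X[S]$, and $\lambda(X[S])\le\lambda$. The right inequality in (19) gives

$$\theta\|X[S]\|_{(d)}/\sqrt\lambda\ge1-\nu_0-o(1).$$

So eventually $\|X[S]\|_{(d)}^2\ge f_*\lambda$ for a fixed $f_*>\alpha^2$. By the definition of $\alpha_L$, we can choose $c$ with $c_L<c<\kappa_L(f_*)$. Lemma 9 gives $K>c\lambda^L$, which contradicts $K/\lambda^L\to c_L$.

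In case (b), letting $L\to\infty$ in (4) gives $\gamma\ge(1-\delta)(1-\theta\alpha)>0$. Lemma 5 with $k\to\infty$ then gives $1\le\nu_0/(1-\theta\alpha)+o(1)$, again a contradiction.

Hence $\liminf\nu\ge\nu_0$, and (18) follows. ∎

Let $\theta_L$ be the positive root of $\theta+\dots+\theta^L=1$. Thus $\theta_1=1$, $\theta_2=(\sqrt5-1)/2$, $\theta_3\approx0.544$, and $\theta_L$ decreases to $1/2$.

**Corollary 12.** *Fix $L\ge2$, $\theta\in(\theta_L,\theta_{L-1})$ and $\eta\in(0,1)$. Then $C=\kappa_L(\theta^{-2})$ is positive and finite. Let $\lambda$ be sufficiently large, and consider noiseless instances with $\delta_{K+1}\le\theta/\sqrt\lambda$, $|\Omega|\le K$ and $\lambda(X)\le\lambda$.*

- *If $\lambda\le K\le(1-\eta)C\lambda^L$, BMMV succeeds on all of them.*
- *If $K\ge(1+\eta)C\lambda^L$, BMMV fails on at least one of them.*

*For $L=2$,*

$$C=\begin{cases}\dfrac{(1-\theta^2)^2}{\theta^6},&\theta^6+2\theta^2\ge1,\\[2ex]\dfrac4{4-(\theta^{-2}+\theta^2-1)^2},&\theta^6+2\theta^2<1.\end{cases}$$

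**Proof.** We have $A_{L-1}<1/\theta<A_L$. By Lemma 4 and convexity, $\kappa_L$ is positive, finite, continuous and strictly increasing on $(A_{L-1}^2,A_L^2)$. Therefore

$$\theta\alpha_L\big((1-\eta)C\big)<1<\theta\alpha_L\big((1+\eta)C\big).$$

The outer quantities are the limits of $s$ at $K=(1\mp\eta)C\lambda^L$. Since $s$ is nondecreasing in $K$, Theorem 11 gives both claims.

It remains to compute $\kappa_2$. Clearly $\tilde\kappa_2=0$ on $[0,1]$, so let $f>1$. In (5) we may drop the positive part in $\rho$, because $g$ can be lowered whenever $\theta\sqrt g>\sqrt{(1-w)f}$. The constraint then becomes $w\le1-(f+\theta^2g-1)^2/(4\theta^2fg)$, with $0<g\le1$. In terms of $u=1/(\theta^2g)\ge\theta^{-2}$, it reads

$$\frac wg\le\frac{\theta^2}{4f}\Big(2(f+1)u-(f-1)^2u^2-1\Big).$$

Maximizing over $u$ gives, for $1<f<(1+\theta)^2$,

$$\tilde\kappa_2(f)=\begin{cases}(f-1)^2/\theta^2,&(f-1)^2\le\theta^2(f+1),\\[1ex]\dfrac{4\theta^2}{2(1+\theta^2)-f-(1-\theta^2)^2/f},&\text{otherwise.}\end{cases}$$

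For $f\ge(1+\theta)^2$ it gives $\tilde\kappa_2(f)=\infty$.

The second expression is convex, because its denominator is positive and concave, and it tends to $\infty$ at $(1+\theta)^2$. It corresponds to the choice $u=\theta^{-2}$, so it dominates the first expression, with equality at the junction. The two are therefore tangent there. Hence $\tilde\kappa_2$ is convex and lower semicontinuous, and $\kappa_2=\tilde\kappa_2$. Now substitute $f=\theta^{-2}$. ∎

**Remark 13.** For $\theta=1/\sqrt2$, Corollary 12 gives the critical sparsity $(2+o(1))\lambda^2$. At $\delta_{K+1}=1/\sqrt{2\lambda}$, conditions (2) and (3) need $K<2\lambda-1$.

Between the critical scales, the formula simplifies. If $K/\lambda^L\to\infty$ and $K/\lambda^{L+1}\to0$, then

$$\nu\to\min\big\{\tfrac12,\ (1-\theta-\dots-\theta^L)_+\big\}.$$

For $L\ge2$, the optimal bound on $\delta_{K+1}$ in this range is therefore $(\theta_L+o(1))/\sqrt\lambda$, and the explicit condition (10) attains it.

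## 4. Conclusions and Future Works

Theorem 7 strengthens the support recovery guarantee of [6], and its refinement (3), for every sparsity, block length and number of measurement vectors. It allows $\delta_{K+1}>1/\sqrt{K+1}$ when $\sqrt{\lambda(X)}<\sqrt{K+1}-1$. For $\delta_{K+1}\le\theta/\sqrt\lambda$ with $\theta\in(0,1)$ fixed and $\lambda\to\infty$, Theorem 11 gives the optimal noise tolerance up to $o(1)$ for all $K\ge\lambda$, including the critical scales $K\asymp\lambda^L$.

Three questions are left open. The optimality proved here is asymptotic, and the compactness argument in Lemma 9 gives no rate of convergence. The examples in Lemma 10 use up to $Kd$ measurement vectors, so better conditions may hold when $H$ is also restricted. Finally, for $l\ge3$ we know $\kappa_l$ only through the recursion (5), and a closed form would be useful.
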